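# Testing Histograms Without Paying for the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-histogram is a distribution on $[n]$ that is constant on each of at most $k$ intervals. Testing this property at total variation distance $\varepsilon$ takes $\tilde\Theta(\sqrt n/\varepsilon^2+\sqrt{nk}/\varepsilon+k/\varepsilon^2)$ samples, by a theorem of Canonne, Diakonikolas, Kane, and Liu. We show that $n$ can be replaced by a bound $t\ge k$ on the number of monotone pieces of the input. Our tester is efficient and uses
$$O\left(\frac{\sqrt t}{\varepsilon^2}+\frac{\sqrt{tk}}{\varepsilon}\cdot\frac{\log(2\min\{1/\varepsilon,\,n/t\})}{\log 2k}+\frac{k}{\varepsilon^2}\log\frac{2k}{\varepsilon}\right)$$
samples. This number stays bounded as $n\to\infty$, and the tester extends to continuous domains. We prove a lower bound that matches it up to a constant factor when $t\ge k\log^4(2k/\varepsilon)/\varepsilon^2$, and up to two logarithmic factors for all $t\ge128k$.

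## 1 Introduction

### 1.1 Motivation and background

Before summarizing a dataset by a histogram with $k$ bins, one would like to learn from a small sample whether $k$ bins suffice. Indyk, Levi, and Rubinfeld [ILR12] posed this as a distribution testing problem. The goal is to accept every member of the class $\mathcal H_k$ of $k$-histograms, and to reject every distribution that is $\varepsilon$-far from $\mathcal H_k$.

The known testers for this problem use at least $\sqrt n$ samples, as they must in the worst case. But $n$ often reflects only the precision with which the data were recorded. Storing timestamps in nanoseconds instead of seconds multiplies $n$ by $10^9$, and may leave the shape of the distribution unchanged. The hard instances, in contrast, oscillate $\Omega(n)$ times.

We therefore measure the input by how often it oscillates. Call $D$ *$t$-modal* if $[n]$ splits into at most $t$ intervals on each of which $D$ is monotone. Every distribution is $n$-modal, so the following question contains the original one: *how many samples are needed to test whether a $t$-modal distribution is a $k$-histogram?*

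### 1.2 Our results

Throughout the paper, let
$$J=\log\big(2\min\{1/\varepsilon,\ n/t\}\big).$$

**Theorem 1.1** (Upper Bound). *For all $1\le k\le t\le n$ and $\varepsilon\in(0,1]$, there is an efficient tester for $\mathcal H_k$ on $t$-modal inputs that uses $O(M)$ samples, where*
$$M=\frac{\sqrt t}{\varepsilon^2}+\frac{\sqrt{tk}}{\varepsilon}\cdot\frac{J}{\log 2k}+\frac{k}{\varepsilon^2}\log\frac{2k}{\varepsilon}.$$

**Theorem 1.2** (Lower Bound). *There is a constant $\varepsilon_0>0$ such that, for $128k\le t\le n$ and $\varepsilon\le\varepsilon_0$, every tester for $\mathcal H_k$ on $t$-modal inputs has sample complexity*
$$\Omega\left(\frac{\sqrt t}{\varepsilon^2}+\frac{\sqrt{tk}}{\varepsilon}\cdot\frac{J}{\log 2k}+\frac{k}{\varepsilon^2\log 2k}\right).$$

The last term of $M$ is dominated by the others when there are few bins, which gives the following.

**Corollary 1.3.** *In the setting of Theorem 1.2, suppose that $t\ge k\log^4(2k/\varepsilon)/\varepsilon^2$ or $t\ge k^2\log^2(2k/\varepsilon)$. Then the sample complexity is*
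$$\Theta\left(\frac{\sqrt t}{\varepsilon^2}+\frac{\sqrt{tk}}{\varepsilon}\cdot\frac{\log(2\min\{1/\varepsilon,\,n/t\})}{\log 2k}\right).$$

So refining the domain can make the problem harder, but only logarithmically, and the effect stops at $n=t/\varepsilon$. Outside the range of the corollary our bounds can differ by a factor $O(\log(2k)\log(2k/\varepsilon))$. We do not close this gap.

Theorem 1.1 follows from a statement with no promise on the input (Theorem 3.1). The tester rejects *every* distribution that is far from $\mathcal H_k$ in the $\mathcal A_t$ distance, which compares probabilities of unions of $t$ intervals.

**Comparison with previous work.** The first testers used $\tilde O(\sqrt{kn}/\varepsilon^5)$ samples [ILR12] and $\tilde O(\sqrt{kn}/\varepsilon^3)$ samples [CDGR18]. Canonne [Can16] stated an upper bound of $\tilde O(\sqrt n/\varepsilon^2+k/\varepsilon^3)$ and proved a lower bound of $\Omega(\sqrt n/\varepsilon^2+k/(\varepsilon\log k))$. That upper bound is false [Can23]. The correct answer, $\tilde\Theta(\sqrt n/\varepsilon^2+\sqrt{nk}/\varepsilon+k/\varepsilon^2)$, is due to Canonne, Diakonikolas, Kane, and Liu [CDKL22], and is the closest earlier result. Taking $t=n$ in Theorem 1.1 recovers their upper bound with sharper logarithmic factors. For smaller $t$, the saving grows without bound with $n$.

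Testing under a modality promise was studied in [DDS+13]. Diakonikolas, Kane, and Nikishkin [DKN15] showed that testing identity to one *known* distribution in $\mathcal A_t$ distance takes $\Theta(\sqrt t/\varepsilon^2)$ samples, which settles the case $k=1$. There the answer is the same as on a domain of size $t$. Corollary 1.3 shows that this fails for general $k$. For general $k$, the only earlier bound independent of $n$ that we know of is $O(t/\varepsilon^2)$, obtained by learning the input in $\mathcal A_t$ distance.

As an example, let $t=k^3$ and $\varepsilon=k^{-1/4}$. For large $n$ the best earlier bound is $O(k^{7/2})$. The sample complexity is in fact $\Theta(k^{9/4}/\log k)$ for $n=t$, and $\Theta(k^{9/4})$ for all $n\ge t/\varepsilon$.

### 1.3 Techniques

**Upper bound.** Following [ADK15], the algorithms of [Can16, CDKL22] learn a hypothesis, discard part of the domain, and run a $\chi^2$ test on the rest. We use learning only for a coarse check. The main test compares the average densities of sibling intervals in a binary tree. A histogram has fewer than $k$ unequal sibling pairs on each level, so it suffices to cap the contribution of each pair. Testing at many scales is an idea of [DKN15]. Their partitions are fixed by the known reference distribution. We have no such reference, and build the tree from sample quantiles.

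Our capped statistic estimates $(\cos\xi\sqrt a-\cos\xi\sqrt b)^2$ without bias from Poisson counts with means $a$ and $b$. It is a Poisson counterpart of the Fourier statistics used to test sparsity of a Gaussian mean [Jin08, CV19]. It responds to differences $|a-b|$ as small as $1/\log k$, which gives a logarithmic saving of the kind known from support size estimation [VV11, WY19]. The main step is a structural lemma: if every level has a small expected statistic, then the input agrees on all relevant sets with a step function simple enough for the coarse check.

**Lower bound.** As in [CDKL22], we match moments so that $O(k)$ spikes imitate many small perturbations. The matching uses the Chebyshev extrapolation and change of measure of [WY19]. The factor $J$ comes from our choice of perturbations, which are the columns of a discrete Hilbert transform. They have the same covariance as single spikes, but their sums over intervals are logarithmically larger. The same phenomenon underlies the sharpness of the Rademacher–Menshov theorem (see [KS89]).

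### 1.4 Organization

Section 2 fixes notation. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2.

## 2 Notations and Preliminaries

We write $\log$ for the binary logarithm, $x_+$ for $\max\{x,0\}$, and $x\lesssim y$ for $x=O(y)$. For a function $f$ and a set $A$, $f(A)$ is the sum or integral of $f$ over $A$. The $\mathcal A_t$ distance is
$$d_t(D,D')=\max\{|D(A)-D'(A)|: A\text{ is a union of at most }t\text{ intervals}\}.$$
If $D$ is $t$-modal and $H\in\mathcal H_k$ with $k\le t$, then $\{D>H\}$ is a union of at most $t+k$ intervals. Hence
$$d_t(D,H)\le d_{\rm TV}(D,H)\le 2d_t(D,H).\tag{1}$$

A *tester for $\mathcal H_k$ on $t$-modal inputs* receives $n,k,t,\varepsilon$ and independent samples from a $t$-modal $D$. With probability at least $2/3$, it must accept if $D\in\mathcal H_k$ and reject if $d_{\rm TV}(D,\mathcal H_k)\ge\varepsilon$. Running times count arithmetic operations and draws of random reals.

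**Poissonization.** If the sample size is $\mathrm{Poi}(m)$, the counts in disjoint sets are independent Poisson variables. Aborting when the size exceeds $100m$ adds at most $1/100$ to the error probability.

For a vector $w\ge0$, let $\mathrm{Poi}(w)$ be the product of the laws $\mathrm{Poi}(w_i)$. We use two standard forms of the orthogonality of Charlier polynomials.

* **(P1)** If $f$ is bounded and $F(w)=\mathbb E_{\mathrm{Poi}(w)}f$, then $\mathbb E_{\mathrm{Poi}(w)}f^2=\sum_{\mathbf i}w^{\mathbf i}(\partial^{\mathbf i}F(w))^2/\mathbf i!$, summed over multi-indices.
* **(P2)** For $w'>0$, the likelihood ratio $\mathrm{Poi}(w)/\mathrm{Poi}(w')$ is a sum of orthogonal terms in $L^2(\mathrm{Poi}(w'))$. The $r$-th term is a homogeneous polynomial of degree $r$ in $w-w'$, with squared norm $\big(\sum_i(w_i-w_i')^2/w_i'\big)^r/r!$.

**From discrete to continuous domains.** We identify $D$ with the density on $[0,n)$ that equals $D(i)$ on $[i-1,i)$. One samples from it by adding uniform noise. If $A$ is a union of $s$ real intervals, we still have $|D(A)-D'(A)|\le d_s(D,D')$. To see this, average over the discrete sets $\{i:i-1+u\in A\}$, with $u$ uniform in $[0,1)$.

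## 3 Upper bound: a tester for domains of any size

By (1), Theorem 1.1 is a consequence of the following result.

**Theorem 3.1.** *For $1\le k\le t\le n$ and $\varepsilon\in(0,1]$, there is an algorithm that takes $O(M)$ samples from an arbitrary distribution $D$ on $[n]$ and runs in time $\tilde O(M)+\mathrm{poly}(k)$. With probability at least $2/3$, it accepts if $D\in\mathcal H_k$ and rejects if $d_t(D,\mathcal H_k)\ge\varepsilon$.*

### 3.1 Tools from previous work

**Theorem 3.2** ([ADLS17, Theorem 1], degree zero). *There is an algorithm that takes $O(k/\eta^2)$ samples from $D$, runs in time $\tilde O(k/\eta^2)$, and outputs a step function $f$ with $O(k)$ pieces. If $D\in\mathcal H_k$, then $\|f-D\|_1\le\eta$ with probability at least $9/10$. The domain may be $[n]$ or a real interval.*

We also use the VC inequality [DL01]: the empirical distribution $\hat D$ of $N$ samples satisfies $\mathbb E\,d_s(D,\hat D)\lesssim\sqrt{s/N}$. Together these give our coarse check.

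**Proposition 3.3.** *For $s\ge k$, there is a procedure* CHECK *that uses $O(s/\eta^2)$ samples and time $\tilde O(s/\eta^2)+\mathrm{poly}(k)$. It accepts each $D\in\mathcal H_k$ with probability at least $0.89$. It rejects with probability at least $0.99$ if $d_s(D,\mathcal H_k)>\eta$.*

*Proof.* Obtain $f$ from Theorem 3.2 with accuracy $\eta/8$. Find a nonnegative $k$-piece step function closest to $f$ in $\ell_1$. The error is linear in the position of a breakpoint within a piece of $f$, so some optimum uses only breakpoints of $f$. Dynamic programming finds it in time $\mathrm{poly}(k)$. Normalize it to get $H\in\mathcal H_k$, taking $H$ uniform if it vanishes. If $D\in\mathcal H_k$, then $d_{\rm TV}(D,H)\le\eta/4$ with probability at least $9/10$.

Draw enough samples that $d_s(D,\hat D)\le\eta/4$ with probability at least $0.99$, and accept if $d_s(\hat D,H)\le\eta/2$. Both guarantees follow from the triangle inequality. Computing $d_s(\hat D,H)$ amounts to finding at most $s$ disjoint segments of maximum total weight in a sequence, which takes nearly linear time [Csű04, ADLS17]. ∎

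As in [CDKL22], we mix the input with the uniform distribution $\mathcal U$. This preserves $\mathcal H_k$, and it also preserves distance up to a constant.

**Fact 3.4.** *If $t\ge k$, then $d_t(D,\mathcal H_k)\le4\,d_t(\frac12(D+\mathcal U),\mathcal H_k)$.*

*Proof.* Let $H\in\mathcal H_k$ be at distance $\eta$ from the mixture, and put $G=2H-\mathcal U$. Then $d_t(D,G)\le2\eta$. The set $\{G<0\}$ is a union of at most $k$ intervals, so the negative part $G^-$ has mass $\beta\le2\eta$. The histogram $H'=G^+/(1+\beta)$ satisfies $G-H'=\beta H'-G^-$. Hence $d_t(G,H')\le\beta$. ∎

### 3.2 Proof of Theorem 3.1

By Fact 3.4, after dividing $\varepsilon$ by $4$ we may assume that the density $p$ of $D$ is at least $1/(2n)$ everywhere.

**A comparison lemma.** For $\xi\in\mathbb R$ and an integer $N\ge0$, define
$$\psi_\xi(N)=\sum_{i=0}^N\frac{(-\xi^2)^i\,N(N-1)\cdots(N-i+1)}{(2i)!}.$$

**Lemma 3.5.** *Let $\rho>0$. Take independent $N\sim\mathrm{Poi}(a)$, $N'\sim\mathrm{Poi}(b)$, and $\xi$ uniform in $[0,\rho^{-1/2}]$. Then*
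$$T=1+\tfrac12\psi_{2\xi}(N)+\tfrac12\psi_{2\xi}(N')-2\psi_\xi(N)\psi_\xi(N')$$
*has the following properties.*

(i) *$|T|\le4e^{1/\rho}$, and $T=0$ when $N=N'=0$.*

(ii) *$\min\left\{1,\frac{(a-b)^2}{\rho(\rho+a+b)}\right\}\lesssim\mathbb ET\le4$.*

(iii) *If $a=b$, then $\mathbb ET=0$ and $\mathbb ET^2\le8z^2e^z$, where $z=\frac{110a}{\rho(\rho+a)}$.*

*Proof.* (i) Fix $N$ and $\xi$, and let $G$ have the Gamma law of shape $N+\frac12$. Kummer's transformation gives
$$\psi_\xi(N)={}_1F_1(-N;\tfrac12;\tfrac{\xi^2}4)=e^{\xi^2/4}\,{}_1F_1(N+\tfrac12;\tfrac12;-\tfrac{\xi^2}4)=e^{\xi^2/4}\,\mathbb E\cos(\xi\sqrt G).$$
Thus $|\psi_\xi(N)|\le e^{\xi^2/4}$. Together with $\psi_\xi(0)=1$, this proves (i).

(ii) Put $x=\sqrt a$ and $y=\sqrt b$. The factorial moments of $N$ are $a^i$, so $\mathbb E[\psi_\xi(N)\mid\xi]=\cos\xi x$. Therefore
$$F_\xi(a,b):=\mathbb E[T\mid\xi]=(\cos\xi x-\cos\xi y)^2=4\sin^2\tfrac{\xi(x-y)}2\,\sin^2\tfrac{\xi(x+y)}2 .$$
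There is an absolute $c>0$ such that, for each real $u$, we have $\sin^2(\xi u/2)\ge c\min\{1,u^2/\rho\}$ with probability at least $3/4$. Applying this to both factors,
$$\mathbb ET\gtrsim\min\{1,(x-y)^2/\rho\}\cdot\min\{1,(x+y)^2/\rho\}.$$
If $(x+y)^2\le\rho$, the right side equals $(a-b)^2/\rho^2$. Otherwise it is at least $\min\{1,(a-b)^2/(2\rho(a+b))\}$.

(iii) The function $F_\xi$ is entire, and it vanishes together with its gradient at $(a,a)$. Let $r^2=\rho(\rho+a)$ and $\ell\ge2$. Suppose $w\in\mathbb C$ satisfies $|w-a|\le\ell r$, and write $\sqrt w=u+\mathrm iv$ with $u\ge0$. Then
$$v^2(v^2+a)\le|\sqrt w-x|^2\,|\sqrt w+x|^2\le\ell^2r^2\le\ell^2\rho(\ell^2\rho+a).$$
So $|v|\le\ell\sqrt\rho$, and $|\cos\xi\sqrt w|\le e^\ell$. For $i+j=\ell$, Cauchy's estimate on the polydisc of radius $\ell r$ gives
$$|\partial_1^i\partial_2^jF_\xi(a,a)|\le\frac{4e^{2\ell}\,i!\,j!}{(\ell r)^\ell}\le4\left(\frac{e^2}{r}\right)^\ell.$$
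By (P1), $\mathbb ET^2\le16\sum_{\ell\ge2}(2e^4a/r^2)^\ell/\ell!\le8z^2e^z$. ∎

**A random tree.** Let $m=2^h$ be the least power of two that is at least $C_0M$, for a large constant $C_0$. A batch of $m-1$ samples from $p$ cuts $[0,n)$ into $m$ *cells*. Put $\lambda_j=m2^{-j}$.

For $j\le h$, the $2^j$ nodes of level $j$ are the successive unions of $\lambda_j$ consecutive cells. Every node of level $j\ge h$ is split at its midpoint. We call level $j$ *upper* if $j<h$, and *lower* otherwise. For a node $v$, write $\mu_v=m\,p(v)$.

Let $j\le h$, and let $v$ be either the level-$j$ node with a fixed index or the level-$j$ node containing a fixed point. Then
$$\mathbb E\mu_v^r\le r!\,\lambda_j^r\ \text{ (fixed index)},\qquad \mathbb E\mu_v^r\le r!\,(2\lambda_j)^r\ \text{ (fixed point)}\tag{2}$$
for all integers $r\ge1$. This is trivial for $j=0$. For $j\ge1$, a node with a fixed index has $p(v)\sim\mathrm{Beta}(\lambda_j,m-\lambda_j)$. A node containing a fixed point extends at most to the $\lambda_j$-th cut on each side of it, so its mass on each side is stochastically dominated by the same Beta law.

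For a node $v$ with children $v_0,v_1$, let $\theta_v=|v_0|/|v|$, and set
$$a_v=m(1-\theta_v)p(v_0),\qquad b_v=m\theta_vp(v_1),\qquad\Delta_v=\frac{a_v-b_v}m=p(v_0)-\theta_vp(v).$$
Note that $a_v+b_v\le\mu_v$. Call $v$ *flat* if $p$ is constant on it. In that case $a_v=b_v$.

**Parameters.** Put
$$\tau=\lceil\log t\rceil,\quad L=1+\tfrac14\ln k,\quad\kappa=k\log(2m)+\sqrt t,\quad j_1=\max\{h,\ \tau+\lceil\log\tfrac1\varepsilon\rceil+10\}.$$
For each level $j$, put $t_j=\min\{2^j,t\}$ and
$$r_j=\max\Big\{16\sqrt{\lambda_j}\;2^{3(j-\tau)_+/8},\ \frac1L\Big\},\qquad\nu_j=\frac{m\,2^{-j/2+|j-\tau|/8}}{r_j^2},$$
$$K_j=C_1\big(k+\nu_j+(j-\tau)^4\,\mathbf 1_{j\ge h}\big).$$
On upper levels, let $\rho_j$ be the positive root of $\rho(\rho+\lambda_j)=r_j^2$. On lower levels, let $\rho_j=r_j$.

We fix the large constants $C_1,C_2,C_0$ in this order, where $C_2$ appears in Algorithm 1. Implicit constants never depend on $C_2$ or $C_0$, and in the completeness proof they do not depend on $C_1$. The definitions give the following facts.

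* **(F1)** Always $\rho_j\ge1/L$. On upper levels $\rho_j\ge1$, and on upper levels with $j\le\tau$ also $\rho_j\le256$.
* **(F2)** $r_h\ge16$, and $r_{j+1}\ge r_j/\sqrt2$ for all $j$.
* **(F3)** $\nu_j\lesssim\sqrt t\,2^{-|j-\tau|/8}$. Hence $\sum_{j<h}K_j\lesssim\kappa$.
* **(F4)** If $r_j>1/L$, which holds for all $j\le h$, then $r_j^2t_j\lesssim m\,2^{-(j-\tau)_+/4}$.

Since $m\ge C_0M$ and $\log(2x)/x$ is decreasing for $x\ge2$, we also have
$$\sqrt{\frac\kappa m}+\frac{J\sqrt{kt}}{Lm}+\frac{\sqrt t\,\log^3(2/\varepsilon)}m\ \lesssim\ \varepsilon\sqrt{\frac{\log C_0}{C_0}}.\tag{3}$$

> **Algorithm 1**
>
> 1. **Checking.** Run CHECK with $s=\lceil C_2\kappa\rceil$ and $\eta=\varepsilon/2$. Reject if it rejects.
> 2. **Splitting.** Draw $m-1$ fresh samples to define the tree.
> 3. **Testing.** Draw $\mathrm{Poi}(m)$ fresh samples. For each level $0\le j<j_1$:
>    * For each node $v$ of level $j$, keep each sample in $v_0$ with probability $1-\theta_v$, and each sample in $v_1$ with probability $\theta_v$.
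>    * From the two resulting counts, compute the statistic $T_v$ of Lemma 3.5, with $\rho=\rho_j$ and a fresh $\xi$.
>    * Reject if $\sum_vT_v>K_j$ or $\sum_vT_v^2>K_j^2$.
> 4. Accept.

Every level starts from the same Poisson sample. By (3), the algorithm uses $O(m)$ samples. There are $O(\log m)$ levels, and each takes $O(m)$ operations after sorting, because nodes without samples contribute zero. This gives the stated running time.

Given the tree, the two counts at $v$ are independent Poisson variables with means $a_v$ and $b_v$, and the variables $T_v$ of one level are independent. Let $F_v=\mathbb E[T_v\mid\text{tree}]\ge0$, and let $S_j$ be the sum of $F_v$ over level $j$.

**Completeness.** Let $D\in\mathcal H_k$. Each level has fewer than $k$ nodes that are not flat.

Consider an upper level. By (F1) and Lemma 3.5(i), the non-flat nodes contribute at most $11k$ to $\sum T_v$ and at most $121k$ to $\sum T_v^2$. At a flat node, the parameter $z$ of Lemma 3.5(iii) is at most $110$. It is also at most $110(\mu_v+\lambda_j)/r_j^2$, because $a_v/(\rho_j+a_v)\le(a_v+\lambda_j)/(\rho_j+\lambda_j)$. By (2),
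$$\mathbb E\sum_{v\text{ flat}}T_v^2\lesssim\frac{2^j\lambda_j^2}{r_j^4}=\nu_j^2\,2^{-|j-\tau|/4}.$$
Given the tree, the flat terms are independent and centered. Chebyshev's and Markov's inequalities show that the level rejects with probability $\lesssim C_1^{-2}2^{-|j-\tau|/4}$.

Now consider a lower level. A node inside a flat cell $I$ has $\mu_v=\mu_I\lambda_j$, so $z\le110\mu_I\lambda_j/r_j^2\le\mu_I/2$. By (2), $\mathbb E[\mu_I^2e^{\mu_I/2}]\lesssim1$. These nodes therefore again contribute $\lesssim2^j\lambda_j^2/r_j^4$ to $\mathbb E\sum T_v^2$.

The non-flat cells receive at most $2k$ samples in expectation, by (2). Only nodes containing a sample contribute, and each has $T_v^2\le16e^{2L}\lesssim\sqrt k$. Thus
$$\mathbb E\sum_vT_v^2\lesssim\nu_j^2\,2^{-|j-\tau|/4}+k^{3/2},\qquad S_j\le4k.$$
Since $k+x^4\ge k^{3/4}\max\{1,|x|\}$, the level rejects with probability
$$\lesssim C_1^{-2}\left(2^{-|j-\tau|/4}+\max\{1,|j-\tau|\}^{-2}\right).$$

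For large $C_1$, these probabilities sum to at most $1/10$ over all levels. Including CHECK and the Poisson cutoff, the error probability is at most $0.22$.

**Soundness.** Let $d_t(D,\mathcal H_k)\ge\varepsilon$. If $d_s(D,\mathcal H_k)>\varepsilon/2$, then CHECK rejects with probability at least $0.99$. Otherwise fix $H^*\in\mathcal H_k$, and a union $A^*$ of at most $t$ intervals, such that
$$d_s(D,H^*)\le\varepsilon/2,\qquad|p(A^*)-H^*(A^*)|\ge\varepsilon.$$
Let $X$ consist of the endpoints of $A^*$ and the breakpoints of $H^*$. Then $|X|\le3t$, and $X$ does not depend on the samples.

Call the tree *quiet* if $S_j\le6K_j$ for all $j<j_1$. First condition on a tree that violates this at some level $j$. For $C_1\ge22$ we have $|T_v|\le4e^L\le K_j/2$. Also $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. So if level $j$ does not reject, the positive random variable $\prod_v(1-T_v/K_j)$ is at least $e^{-2}$. Its expectation is
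$$\prod_v(1-F_v/K_j)\le e^{-S_j/K_j}\le e^{-6}.$$
Hence the algorithm accepts with probability at most $e^{-4}$.

It remains to show that the tree is rarely quiet. Call a node *marked* if its interior meets $X$. Call a set *compatible* if, up to null sets, it contains or avoids each unmarked node. Let $\chi_v=\mathbf 1_{v_0}/|v_0|-\mathbf 1_{v_1}/|v_1|$.

**Lemma 3.6.** *There is a function $\Phi\ge0$ of the tree, with $\mathbb E\Phi\le\varepsilon/40$, for which the following holds. Every quiet tree has a set $\mathcal S$ of $O(\kappa)$ marked nodes such that $q=\frac1n+\sum_{v\in\mathcal S}\Delta_v\chi_v$ satisfies $|p(A)-q(A)|\le\Phi$ for all compatible $A$.*

Assume the lemma, and let the tree be quiet. For large $C_2$, the set $A'=\{q>H^*\}$ is a union of at most $k+3|\mathcal S|\le s$ intervals. If the interior of a node contains an endpoint or the split point of some $v\in\mathcal S$, then that node contains $v$, so it is marked. Hence $A'$ is compatible, as is $A^*$.

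The function $q-H^*$ has integral zero, so $|(q-H^*)(A^*)|\le(q-H^*)(A')$. Therefore
$$\varepsilon\le\Phi+(q-H^*)(A')\le2\Phi+(p-H^*)(A')\le2\Phi+\varepsilon/2.$$
Thus every quiet tree has $\Phi\ge\varepsilon/4$, an event of probability at most $1/10$. The algorithm accepts with probability at most $1/10+e^{-4}+1/100<1/3$.

#### 3.2.1 Quiet trees: proof of Lemma 3.6

Compatible sets are closed under complement, and $p-q$ has integral zero. So it suffices to bound $(p-q)(A)$ from above.

Let $\bar p$ be obtained by averaging $p$ on each cell. Refining one level at a time gives
$$\bar p=\frac1n+\sum_{v\text{ upper}}\Delta_v\chi_v.$$
Call a node $v$ of an upper level $j$ *saturated* if $(a_v-b_v)^2\ge\rho_j(\rho_j+a_v+b_v)$. By Lemma 3.5(ii), saturated nodes have $F_v\gtrsim1$, and the other upper nodes satisfy
$$m|\Delta_v|\lesssim\sqrt{F_v\,\rho_j(\rho_j+a_v+b_v)}.\tag{4}$$
Let $j_0=\lceil\log\kappa\rceil\le h$. Let $\mathcal S$ consist of the marked upper nodes that are saturated or have level less than $j_0$. On a quiet tree, (F3) gives $|\mathcal S|\lesssim\kappa$.

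Fix a compatible $A$. Put $u_v=|A\cap v|/|v|$ and $c_v=\chi_v(A)=u_{v_0}-u_{v_1}$. Then $|c_v|\le1$, and $c_v=0$ for unmarked $v$. We have
$$(p-q)(A)=\sum_{v\text{ upper, marked},\ v\notin\mathcal S}c_v\Delta_v\ +\ (p-\bar p)(A).\tag{5}$$
We bound the right side on quiet trees in three parts. Each bound is independent of $A$ and is defined for every tree. We take $\Phi$ to be their sum.

**Levels $j_0\le j<\min\{\tau,h\}$.** In this part, sums run over all nodes of these levels. Here $1\le\rho_j\le256$, so every node, saturated or not, satisfies $m|\Delta_v|\lesssim\sqrt{F_v}\,(1+\mu_v)$. By Cauchy–Schwarz,
$$\sum_v|\Delta_v|\lesssim Y:=\frac1m\sum_j\Big(\kappa\sum_{v\text{ of level }j}(1+\mu_v)^2\Big)^{1/2}.$$
By (2), $\mathbb EY\lesssim\sum_{j\ge j_0}\sqrt{\kappa2^{-j}}\lesssim1$.

Next, $u_v=\theta_vu_{v_0}+(1-\theta_v)u_{v_1}$, which gives
$$p(v_0)u_{v_0}^2+p(v_1)u_{v_1}^2-p(v)u_v^2=\theta_v(1-\theta_v)p(v)c_v^2+\Delta_v(u_{v_0}^2-u_{v_1}^2).$$
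Summed over $v$, the left side telescopes to at most $1$. Moreover,
$$\frac{a_v+b_v}m=2\theta_v(1-\theta_v)p(v)+(1-2\theta_v)\Delta_v.$$
Hence $\sum_vc_v^2(a_v+b_v)\le m(2+3\sum_v|\Delta_v|)$.

There are fewer than $m$ upper nodes. By (4), (F3), and Cauchy–Schwarz, these levels contribute to (5) at most a constant times
$$\frac1m\Big(\sum_jS_j\Big)^{1/2}\Big(\sum_vc_v^2(1+a_v+b_v)\Big)^{1/2}\lesssim\sqrt{\frac{\kappa(1+Y)}m}.$$
The last expression has expectation $\lesssim\sqrt{\kappa/m}$.

**Levels $\max\{j_0,\tau\}\le j<h$.** By (4), level $j$ contributes at most a constant times
$$\frac1m\Big(\kappa\sum_{v\text{ marked, of level }j}\rho_j(\rho_j+\mu_v)\Big)^{1/2}.$$
Applying (2) to each point of $X$ shows that the inner sum has expectation $\lesssim tr_j^2$. By (F4), the displayed bound has expectation $\lesssim\sqrt{\kappa/m}\;2^{-(j-\tau)/8}$. The total over these levels is $\lesssim\sqrt{\kappa/m}$.

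**Inside the cells.** Let $E$ be the union of the marked nodes of level $j_1$, and let $A^+=A\cup E$. Then
$$(p-\bar p)(A)\le(p-\bar p)(A^+)+\bar p(E),$$
and (2) gives $\mathbb E\,\bar p(E)\le2|X|2^{-j_1}\le\varepsilon/100$.

Define $e(v)=p(A^+\cap v)-p(v)|A^+\cap v|/|v|$. The sum of $e(I)$ over the cells $I$ is $(p-\bar p)(A^+)$. We have
$$|e(v)|\le|\Delta_v|+|e(v_0)|+|e(v_1)|,\qquad|e(v)|\le p(v).\tag{6}$$
Also $e(v)=0$ if $v$ has level $j_1$, or is unmarked and has smaller level.

For a node $v$ of level $j\ge h$ inside a cell $I$, put $\Lambda_v=1+\mu_I$. Call $v$ *light* if $\mu_v\le\Lambda_vr_j$, and *heavy* otherwise. By (F2), cells are light. Two observations let us stop the recursion (6) early.

* Suppose a light node $v$ of level $j$ has a heavy child $w$. By (F2), $\mu_v\le\Lambda_vr_j\le\sqrt2\,\mu_w$. So $m|\Delta_v|=|\mu_w-\mu_v/2|\ge\mu_w/4$, and $|e(w)|\le4|\Delta_v|$.
* Suppose a lower node $v$ has length at most $1$. Then $p$ has at most one jump in $v$. The primitive of $p-p(v)/|v|$ on $v$ is a tent function, whose height bounds $|e(v)|$. Its value at the midpoint is $\Delta_v$, which is at least half the height in absolute value. So $|e(v)|\le2|\Delta_v|$.

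If $h<j_1$, *visit* all marked cells. From each visited node of length greater than $1$, visit its marked light children of level less than $j_1$. By (6) and the two observations,
$$(p-\bar p)(A^+)\le9\sum_{v\text{ visited}}|\Delta_v|.$$

A light node of level $j$ has $|a_v-b_v|\le\Lambda_vr_j$ and $\rho_j(\rho_j+a_v+b_v)\le2\Lambda_v^2r_j^2$. Lemma 3.5(ii) therefore gives $m|\Delta_v|\lesssim\Lambda_vr_j\sqrt{F_v}$. Let $Q_j$ be the sum of $\Lambda_v^2$ over the visited nodes of level $j$. On a quiet tree,
$$(p-\bar p)(A^+)\lesssim\frac1m\sum_{j=h}^{j_1-1}r_j\sqrt{K_jQ_j}.\tag{7}$$

Applying (2) to all cells, and then to the points of $X$, gives $\mathbb EQ_j\lesssim t_j$. For $j>h$ there is a further bound. The parent of a visited node has length greater than $1$, so its cell $I$ satisfies $2^{j-h-1}<|I|\le2n\mu_I/m$. Here we used $p\ge1/(2n)$. Thus $\Lambda_v>2^j/(4n)$, and so $\Lambda_v^2\le\Lambda_v^4(4n/2^j)^2$. By (2),
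$$\mathbb EQ_j\lesssim t\,(n/2^j)^2\qquad(j>h).\tag{8}$$

We now take expectations in (7), using $\sqrt{K_j}\lesssim\sqrt{\nu_j}+\sqrt k+(j-\tau)^2$.

* *The terms with $\nu_j$.* We have $r_j^2\nu_jt_j\lesssim m\sqrt t\,2^{-3|j-\tau|/8}$. These terms total $\lesssim\sqrt{\kappa/m}$.
* *The other terms, on levels with $r_j>1/L$.* By (F4), the levels $j\ge\tau$ total $\lesssim\sqrt{k/m}$. There are $O(\log2L)$ such levels with $h\le j<\tau$, and each gives $\lesssim\sqrt{(k+\tau^4)/m}$. Since $(k+\tau^4)\log^2(2L)\lesssim k\log(2k)+\tau^8\lesssim\kappa$, the total is $\lesssim\sqrt{\kappa/m}$.
* *The other terms, on levels with $r_j=1/L$.* These levels satisfy $h<j<\tau+\log(1/\varepsilon)+11$. By (8) and $\mathbb EQ_j\lesssim t_j$, the sum of $\sqrt{\mathbb EQ_j}$ over them is $\lesssim J\sqrt t$. The total is $\lesssim J\sqrt{kt}/(Lm)+\sqrt t\log^3(2/\varepsilon)/m$.

Altogether, $\mathbb E\Phi$ is at most $\varepsilon/100$ plus a constant times the left side of (3). This is at most $\varepsilon/40$ for large $C_0$, which proves Lemma 3.6 and Theorem 3.1. ∎

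*Remark 3.7.* The discreteness of the domain was used only in the rule for nodes of length at most $1$, and in (8). Omitting both proves Theorem 3.1 for arbitrary densities on a bounded real interval, with histograms that have real breakpoints and with $J=\log(2/\varepsilon)$.

## 4 An information-theoretic lower bound

Throughout this section, $128k\le t\le n$ and $\varepsilon\le\varepsilon_0$, testers are for $t$-modal inputs, and $k_0$ is a large constant.

**Proposition 4.1.** *Every tester needs $\Omega(\sqrt t/\varepsilon^2)$ samples.*

**Proposition 4.2.** *If $k\ge\max\{k_0,1/\varepsilon\}$ and $t\ge k/\varepsilon$, every tester needs $\Omega(J\sqrt{tk}/(\varepsilon\log k))$ samples.*

**Proposition 4.3.** *If $k\ge k_0$, every tester needs $\Omega(k/(\varepsilon^2\log k))$ samples.*

These imply Theorem 1.2, because $J\lesssim\varepsilon^{-1/2}$. Indeed, if $k<k_0$, the first term of the theorem dominates both others. If $k<1/\varepsilon$, the first term dominates the second. If $t<k/\varepsilon$, the third term dominates the second.

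### 4.1 Proof of Proposition 4.1

We stretch Paninski's construction, which was applied to histograms in [Can16]. Let $B=\lfloor t/4\rfloor$. Take $2B$ consecutive intervals of length $\lfloor n/(2B)\rfloor$, which cover at least half of $[n]$, and group them in adjacent pairs. In each pair, multiply the uniform distribution by $1+8\varepsilon$ on one randomly chosen interval, and by $1-8\varepsilon$ on the other.

The result is $t$-modal. Any $H\in\mathcal H_k$ is constant on at least $B/2$ pairs, and each such pair contributes at least $4\varepsilon/B$ to the $\ell_1$ distance. So the result is $\varepsilon$-far from $\mathcal H_k$.

A sample from it can be simulated with at most one sample from the corresponding perturbation of the uniform distribution on $[2B]$. Distinguishing that random perturbation from uniform takes $\Omega(\sqrt B/\varepsilon^2)$ samples [Pan08]. ∎

### 4.2 Proof of Proposition 4.2

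**Outline.** We build the input from independent blocks. Lemma 4.4 says that a lower bound follows if a rare modification of a flat block imitates a typical perturbed block. Lemma 4.5 supplies such modifications, by expressing a derivative as a signed measure. We then apply both lemmas to the Hilbert transform.

For a vector $w$, let $\mathrm{runs}(w)$ be its number of maximal constant intervals. We write $\delta_w$ for a point mass, and $\|\sigma\|$ for the total variation norm of a signed measure.

**Lemma 4.4.** *Let $k\ge k_0$, $8k\le B\le t/16$, $BW\le n$, $\beta>0$, and $w_0=(\beta/W,\dots,\beta/W)$. On $\mathbb R_{\ge0}^W$, let $\pi$ be a probability measure and $\sigma$ a signed measure of total mass zero. Suppose the following.*

(a) *Every $w$ in their supports is $12$-modal and has $\|w\|_1\ge\beta/2$. Also $\|w\|_1\le2\beta$ under $\pi$, and $\int\|w\|_1\,d|\sigma|\le\beta$.*

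(b) *With $\pi$-probability at least $1/2$, there are disjoint intervals $I^+,I^-$ of equal length with $w(I^+)-w(I^-)\ge5000\varepsilon\beta$.*

(c) *$B\int\mathrm{runs}(w)\,d|\sigma|\le k/200$.*

(d) *$B\,\big\|\int\mathrm{Poi}(w)\,d(\pi-\delta_{w_0}-\sigma)\big\|_1\le1/10$.*

*Then every tester needs $\Omega(B\beta)$ samples.*

*Proof.* Write $\sigma=\sigma^+-\sigma^-$, where both parts have mass $z$. By (c), $z\le1/1600$. Draw $B$ independent blocks, from $(\delta_{w_0}+\sigma^+)/(1+z)$ in the *yes* case and from $(\pi+\sigma^-)/(1+z)$ in the *no* case. Concatenate them, pad with zeros to length $n$, and normalize to get $D$. In both cases $D$ is $t$-modal.

In the *yes* case, $D$ has at most $2+2\sum\mathrm{runs}(w)$ runs, summed over the blocks drawn from $\sigma^+$. By (c) and Markov's inequality, $D\in\mathcal H_k$ with probability at least $0.98$.

In the *no* case, with probability at least $0.98$, the total weight is at most $300B\beta$ and at least $B/4$ blocks satisfy (b). Any $H\in\mathcal H_k$ is constant on at least $B/8$ of these blocks. Hence
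$$d_{\rm TV}(D,H)\ge\frac12\cdot\frac B8\cdot\frac{5000\varepsilon\beta}{300B\beta}\ge\varepsilon.$$

Now observe independent Poisson counts whose means are the unnormalized weights. By (d), their laws in the two cases are within total variation distance $1/20$. Given $D$ and their sum, the counts in random order form an independent sample from $D$.

Suppose a tester uses $N$ samples, with $1\le N\le B\beta/400$. The total weight is at least $B\beta/2\ge200N$, so the counts supply $N$ samples with probability at least $0.98$. The tester then separates the two cases with advantage at least $1/3-0.08>1/20$, a contradiction. ∎

From now on, let $\ell=\lceil10\log k\rceil$ and $R=\ell/200$.

**Lemma 4.5.** *There is a signed measure $\gamma$ on $[0,R]$ with $\|\gamma\|\lesssim\ell$ and $\int y\,d|\gamma|\le9$, such that $\int P\,d\gamma=P'(0)$ for all polynomials $P$ of degree at most $\ell$.*

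*Proof.* Suppose $Q$ has degree at most $\ell$ and $|Q|\le1$ on $[R/\ell^2,R]$. By the extremal property of the Chebyshev polynomial $\mathsf T_\ell$,
$$|Q(0)|\le\mathsf T_\ell\Big(\frac{\ell^2+1}{\ell^2-1}\Big)\le\Big(\frac{\ell+1}{\ell-1}\Big)^\ell\le9.$$
By the Hahn–Banach and Riesz theorems, $Q\mapsto Q(0)$ is represented by a signed measure $\omega$ on $[R/\ell^2,R]$ with $\|\omega\|\le9$. Take $\gamma=\int y^{-1}(\delta_y-\delta_0)\,d\omega(y)$. Both norm bounds are immediate. The identity follows by taking $Q(y)=(P(y)-P(0))/y$. ∎

**Details.** Let $c>0$ be a small constant, and put
$$B=\lfloor t/16\rfloor,\qquad W=4\lfloor\min\{\varepsilon^{-1/3},n/t\}\rfloor,\qquad\alpha=\frac c\ell\sqrt{\frac kB}.$$
Then $\log W=\Theta(J)$. Since $t\ge k/\varepsilon$,
$$\alpha^2\ell^2W^3\lesssim c^2.\tag{9}$$

Define a $W\times W$ matrix by
$$U_{ij}=\frac1{W\sin\big(\pi(i-j+\frac12)/W\big)}.$$
Summing a geometric series gives $(-1)^{i-j}U_{ij}=\frac1W\sum_fe^{2\pi\mathrm if(i-j+1/2)/W}$, where $f$ runs from $-\frac{W-1}2$ to $\frac{W-1}2$ in unit steps. This writes $U$ as a product of Fourier matrices and diagonal unitary matrices. So $U$ is orthogonal.

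Each column $u_j$ is $4$-modal, with $\|u_j\|_\infty\le1$ and $\|u_j\|_1\le\sqrt W$. The entry $U_{ij}$ has the sign of $i-j+\frac12$ and magnitude at least $1/(\pi|i-j+\frac12|)$. Hence, for $W/4<j\le3W/4$,
$$u_j\big([j,j+W/4)\big)-u_j\big([j-W/4,j)\big)\ge c_0\log W$$
with an absolute $c_0>0$. Set
$$\beta=\frac{c_0\alpha\log W}{5000\,\varepsilon}.$$
Since $W\le4\varepsilon^{-1/3}$, we have $\alpha\le\beta/(2W)$ for small $\varepsilon_0$. Let the measure $\pi$ be the law of $w_0+\zeta\alpha u_j$, with $\zeta\in\{\pm1\}$ and $j\in[W]$ uniform and independent. It satisfies (b).

For a polynomial $P$ in $W$ variables, Taylor's formula and $UU^{\mathsf T}=\mathrm{Id}$ give
$$\int P\,d\pi-P(w_0)=\frac{\alpha^2}{2W}\sum_i\partial_i^2P(w_0)+\frac{\alpha^4}6\,\mathbb E_{\zeta,j}\int_0^1(1-s)^3\,\partial_{u_j}^4P(w_0+s\zeta\alpha u_j)\,ds.$$
Let $\gamma_i$ be a copy of $\gamma$ on the $i$-th coordinate axis, and let $\Gamma_j=\sum_iU_{ij}\gamma_i$. With $*$ denoting convolution, define $\sigma=\sigma_1+\sigma_2$ by
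$$\sigma_1=\frac{\alpha^2}{2W}\sum_i\delta_{w_0}*\gamma_i*\gamma_i,\qquad\sigma_2=\frac{\alpha^4}6\,\mathbb E_{\zeta,j}\int_0^1(1-s)^3\,\delta_{w_0+s\zeta\alpha u_j}*\Gamma_j^{*4}\,ds.$$
By Lemma 4.5, $\pi-\delta_{w_0}-\sigma$ annihilates all polynomials of degree at most $\ell$. In particular, $\sigma$ has total mass zero. By (9),
$$\|\sigma_1\|\lesssim\alpha^2\ell^2,\qquad\|\sigma_2\|\lesssim\alpha^4W^2\ell^4\lesssim\alpha^2\ell^2/W.$$

*Condition (a).* Every vector in the supports is obtained from some $w_0+s\zeta\alpha u_j$ by adding at most four nonnegative spikes, each of size at most $R$. It is therefore $12$-modal. Before the spikes are added, it is nonnegative and has weight between $\beta/2$ and $2\beta$. By Lemma 4.5 and (9),
$$\int\|w\|_1\,d|\sigma|\lesssim\beta\alpha^2\ell^2+\alpha^2\ell+\alpha^4W^2\ell^3\lesssim c\beta.$$

*Condition (c).* Vectors have at most $3$ runs under $\sigma_1$, and at most $W$ runs under $\sigma_2$. Thus $B\int\mathrm{runs}\,d|\sigma|\lesssim B\alpha^2\ell^2=c^2k$. Both (a) and (c) hold for small $c$.

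*Condition (d).* Let $e_1,\dots,e_W$ be the standard basis. Comparing generating functions shows that
$$\mathrm{Poi}(w_0+x)=\mathrm{Poi}(w_0)*\sum_{r\ge0}\frac1{r!}\Big(\sum_ix_i(\delta_{e_i}-\delta_0)\Big)^{*r}.$$
The terms with $r\le\ell$ are polynomials in $x$, so they cancel in (d). On the supports we have $\|x\|_1\le4R+\alpha\sqrt W\le5R$. The remaining terms therefore have total $\ell_1$ norm at most
$$\sum_{r>\ell}\frac{(2\|x\|_1)^r}{r!}\le\Big(\frac{\|x\|_1}{5R}\Big)^2\sum_{r>\ell}\frac{(\ell/20)^r}{r!}\le\Big(\frac{\|x\|_1}{5R}\Big)^22^{-\ell}.$$
Under $\pi$ we have $\|x\|_1\le\alpha\sqrt W$. Since $W\lesssim1/\varepsilon\le k$, the left side of (d) is
$$\lesssim B\,(\alpha^2W/R^2+\alpha^2\ell^2)\,2^{-\ell}\lesssim kW2^{-\ell}\lesssim k^{-8}.$$

Lemma 4.4 now gives the lower bound $\Omega(B\beta)=\Omega(J\sqrt{tk}/(\varepsilon\log k))$. ∎

### 4.3 Proof of Proposition 4.3

We apply Lemma 4.4 with $W=2$ and $B=8k$. For a small constant $c>0$, put
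$$\alpha^2=c/\ell,\qquad x_0=\frac{\alpha}{2500\,\varepsilon},\qquad\beta=2x_0^2,\qquad w(x)=\big((x_0+x)^2,(x_0-x)^2\big).$$
Then $w_0=w(0)$ and $\|w(x)\|_1=\beta+2x^2$. Let $\pi_y$ be the uniform law on $\{w(\sqrt y),w(-\sqrt y)\}$, and define
$$\pi=\pi_{\alpha^2},\qquad\sigma=\int_0^{\alpha^2}\!\!\int\pi_{s+y}\,d\gamma(y)\,ds.$$
If $P$ has degree at most $\ell$, then $\int P\,d\pi_y$ is a polynomial of degree at most $\ell$ in $y$. By Lemma 4.5, $\pi-\delta_{w_0}-\sigma$ annihilates $P$.

Under $\pi$ the two coordinates differ by $4x_0\alpha=5000\varepsilon\beta$, which gives (b). We have $\|\sigma\|\le\alpha^2\|\gamma\|\lesssim c$, which gives (c). For small $c$ and $\varepsilon_0$, we have $\alpha\le x_0$ and
$$\int\|w\|_1\,d|\sigma|\le(\beta+2\alpha^2)\,\alpha^2\|\gamma\|+18\alpha^2\le\beta,$$
which gives (a).

For (d), apply (P2) with $w'=(b,b)$, where $b=x_0^2+2R$. Every $w(x)$ in the supports has $x^2\le2R$. So each coordinate satisfies
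$$(w_i-b)^2\le(2x_0\sqrt{2R}+2R)^2\le10Rb.$$
The terms of degree at most $\ell$ cancel. By Cauchy–Schwarz, the remainder has $\ell_1$ norm at most $\big(\sum_{r>\ell}(20R)^r/r!\big)^{1/2}\le2^{-\ell/2}$. The left side of (d) is therefore $\lesssim k2^{-\ell/2}\le k^{-4}$.

Lemma 4.4 gives the lower bound $\Omega(B\beta)=\Omega(k/(\varepsilon^2\log k))$. ∎
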